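\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\BS}{\ensuremath{\operatorname{BS}}}
\newcommand{\HBS}{\ensuremath{\operatorname{HBS}}}
\newcommand{\SLR}{\ensuremath{\operatorname{SLR}}}
\newcommand{\LRA}{\ensuremath{\operatorname{LRA}}}
\newcommand{\MA}{\ensuremath{\operatorname{MA}}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ham}{\operatorname{ham}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\emb}{\trianglelefteq}
\newcommand{\Half}{\mathrm{Half}}
\newcommand{\Far}{\mathrm{Far}}
\newcommand{\Cell}{\mathrm{Cell}}
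\newcommand{\Goal}{\mathrm{Goal}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}

\title{A Datalog Hammer for Verification Conditions\\ Modulo Monotone Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal conjectures over Bernays-Sch\"onfinkel clauses with variable bounds can be decided on finitely many test points, and positive conjectures over Horn clauses can be translated to Datalog. We extend both results from bounds to \emph{monotone constraints} over any decidable arithmetic on the reals. These include all constraints on a single variable, comparisons, downward closed constraints, and inequalities $f(\bar x)\le z$ where $f$ is nondecreasing and $z$ exceeds every $x_i$. They may be nonlinear, contain parameters, and occur in recursive clauses. The universal conjecture need not be positive, and its arithmetic need not be monotone. We also compute the exact set of parameter values for which such a clause set is satisfiable. For Horn clauses this decides positive conjectures with arbitrary quantifier alternation. The new fragment has no elementary decision procedure, even for Horn clauses with linear constraints, and admitting any further linear inequality makes universal conjectures undecidable.
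\end{abstract}

\section{Introduction}\label{sec:intro}

A supervisor is a small set of rules that checks the output of a larger software component, such as a lane change assistant or an engine controller. Its rules combine free predicates with arithmetic over sensor values. Its invariants are universal conjectures, because they speak about all possible inputs. Bromberger, Dragoste, Faqeh, Fetzer, Kr\"otzsch and Weidenbach~\cite{hammer} verify such invariants with a \emph{hammer}, a translation that removes the arithmetic and leaves a problem for a Datalog engine.

Their logic is $\BS(\SLR)$, the Bernays-Sch\"onfinkel fragment with bounds $x\triangleleft c$ on real variables. They prove that a clause set with a universal conjecture reduces to a ground problem over finitely many test points. For Horn clauses and a positive conjecture it reduces to Datalog. The restriction to bounds is severe: a rule cannot add two unknown delays or compare a distance with a braking distance. Some restriction is necessary, since unrestricted difference constraints already cause undecidability~\cite{downey}.

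We show that many such constraints are harmless when clauses use them in one direction only. The fragment $\BS(\MA)$, for \emph{monotone arithmetic}, admits comparisons, arbitrary constraints on one variable, and constraints like
\[
\begin{array}{ll}
x+1\le z, & 2x+3y+z\le p,\\
x\ge0\wedge y\ge 0\wedge x+y\le z,\qquad & x\ge1\wedge y\ge1\wedge xy\le z,
\end{array}
\]
where $p$ is a real parameter (Definition~\ref{def:ma}). Variables may be unbounded, and clauses may be recursive and non-Horn. The background can be any arithmetic on $\Real$ with a decidable first-order theory, in particular polynomial real arithmetic or mixed linear real-integer arithmetic.

The first contribution is a hammer for $\BS(\MA)$ with universal conjectures, Theorem~\ref{thm:hammer}. The conjecture may contain negation and any formula of the background arithmetic. The test points are computed from the constraints, independently of what the clauses say about the free predicates. Horn clause sets are translated to Datalog, whether or not the conjecture is positive.

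The second contribution goes beyond a yes/no answer. Theorem~\ref{thm:elim} eliminates all free predicates from a $\BS(\MA)$ clause set and returns an arithmetic formula for the parameter values that make it satisfiable. As a consequence, positive conjectures over Horn clause sets are decidable for every quantifier prefix.

The third contribution concerns the limits of these results. No elementary time bound is possible, Theorem~\ref{thm:tower}. Theorem~\ref{thm:class} determines exactly which finite sets of linear inequalities can be added to $\BS(\SLR)$ without losing decidability of universal conjectures. Every decidable case reduces to $\BS(\MA)$.

\myparagraph{Related Work:}
The sorted Datalog hammer~\cite{sorted} extends~\cite{hammer} by integer variables, finite sorts, and more inequalities that become bounds after a finite instantiation. After that instantiation all its constraints have one variable and hence are monotone. The closest result for non-Horn clauses is due to Voigt~\cite{voigt}, following~\cite{ge,horbach}. He decides satisfiability over the reals for comparisons together with bounds containing parameters, and for difference constraints between bounded variables. The former constraints are monotone. The latter become comparisons when bounded variables are split into integer and fractional parts. All these fragments have elementary decision procedures. We take the encoding of constraints by facts from~\cite{hammer}, and the use of Ramsey's theorem to obtain uniform models from~\cite{voigt}.

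For Horn clauses, Revesz computes least models under gap-order constraints~\cite{revesz93} and under several classes of one-sided linear constraints~\cite{revesz98}. Limit Datalog~\cite{limit} and its extension in~\cite{initial} require the predicates to be monotone, which we do not. These Horn languages are in part incomparable with ours. Elimination of predicates from constrained clauses is studied in~\cite{peuter} by saturation, which need not terminate.

Our growth constraints are a relational and strict form of Knuth's superior functions~\cite{knuth}. Friedman observed that Kruskal's theorem makes the values generated by such functions well-ordered; see~\cite{fusible}. His observation is the first step of Lemma~\ref{lem:partition}. The second step, from a well-quasi-order to a finite congruence, is in the spirit of~\cite{ehr}. Further borrowed ideas are credited where they are used.

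Section~\ref{sec:prelims} defines the fragment, and Section~\ref{sec:theory} develops the hammer and the elimination theorem. Section~\ref{sec:super} gives two small examples. The lower bound and the classification follow in Section~\ref{sec:limits}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelims}

We write $[n]=\{1,\dots,n\}$. All clause sets are finite. A $\BS$ clause set consists of first-order clauses without equality and without non-constant function symbols. $\HBS$ is its Horn fragment, whose satisfiability problem is Datalog query answering.

\myparagraph{$\BS$ with Arithmetic:}
We fix an \emph{arithmetic} $\mathcal R$, by which we mean an expansion of $(\Real,<,+,0,1)$ in a finite signature whose first-order theory is decidable. Examples are linear real arithmetic $\LRA$, the ordered field of reals~\cite{tarski}, and $\LRA$ with a predicate for the integers~\cite{weispfenning}. An \emph{arithmetic formula} is a first-order formula over this signature. It may contain \emph{parameters} $\bar p$, i.e., free constants that denote reals.

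A clause $\Lambda\parallel C$ consists of an arithmetic formula $\Lambda$ and a disjunction $C$ of literals over free predicates whose arguments are variables. It stands for the universal closure of $\Lambda\to C$. A number $c$ in an argument position abbreviates a fresh variable $x$ constrained by $x=c$. We write $N(\bar a)$ for the clause set $N$ with the parameters set to $\bar a$. It is \emph{satisfiable} if some interpretation of the free predicates over $\Real$ makes all its clauses true.

A \emph{universal conjecture} is a sentence $\forall\bar y.\phi$, where $\phi$ is a Boolean combination of free atoms over $\bar y$ and arbitrary arithmetic formulas. For a sentence $\Phi$, we write $N\models\Phi$ if $\Phi$ holds in all models of $N$, for all values of the parameters.

\myparagraph{Monotone Arithmetic:}
The arithmetic in clauses is restricted as follows.

\begin{definition}[$\BS(\MA)$]\label{def:ma}
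An arithmetic formula is a \emph{basic constraint} if it is of one of three kinds, where the conditions must hold for all parameter values.
\begin{enumerate}
\item A \emph{unary constraint} $A(x)$ is any formula with at most one free variable.
\item A \emph{cap} $D(x_1,\dots,x_k)$, $k\ge2$, remains true when arguments are decreased.
\item A \emph{growth constraint} $G(x_1,\dots,x_k,z)$, $k\ge1$, remains true when some $x_i$ is decreased or $z$ is increased, and it implies $x_i<z$ for all $i$.
\end{enumerate}
A \emph{monotone constraint} is built with $\wedge$ and $\vee$ from equations $x=y$ and basic constraints applied to variables, possibly with repetitions. $\BS(\MA)$ comprises the clause sets in which every $\Lambda$ is a monotone constraint, and $\HBS(\MA)$ comprises the Horn ones.
\end{definition}

The conditions on basic constraints are first-order sentences. So they are decidable, and they persist in every model of the theory of $\mathcal R$. The formula $x<z$ is a growth constraint, hence all comparisons of variables are monotone. For every definable nondecreasing $f$, the formula $f(\bar x)\le p$ is basic, and so is $f(\bar x)\le z\wedge\bigwedge_i x_i<z$.

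It suffices that the closure conditions hold within unary guards. Let $R\subseteq X_1\times\dots\times X_k$ be definable, with definable $X_i$, and suppose $R$ satisfies condition 2 or 3 for tuples in this product. The closure $R'$ of $R$ under the permitted decreases and increases is then a basic constraint, and $R=R'\cap\prod_i X_i$. This covers $x+y\le z$ for $x,y>0$. The cases $x=0$ and $y=0$ are comparisons. Products of numbers $\ge1$ are treated alike.

Splitting disjunctions and removing equations by substitution preserves equivalence and the Horn property. We therefore assume that every $\Lambda$ is a conjunction of basic constraints. If these come from a finite set $\Gamma$, we call $N$ a clause set \emph{over} $\Gamma$. Each member of $\Gamma$ has one declared kind, and $\Gamma$ always contains the growth constraint $x<z$.

\myparagraph{Well-Quasi-Orders:}
An infinite sequence in a quasi-order is \emph{bad} if there are no $i<j$ with $x_i\le x_j$. A \emph{wqo} is a quasi-order without bad sequences. In an antisymmetric wqo, every subset has finitely many minimal elements, and each of its elements lies above one of them. We use three classical facts~\cite{higman,kruskal}.
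\begin{enumerate}
\item[(W1)] Finite products and finite disjoint unions of wqos are wqos.
\item[(W2)] The finite subsets of a wqo form a wqo under \emph{domination}, where $Y$ dominates $X$ if every element of $X$ is below some element of $Y$.
\item[(W3)] The ground terms over a finite signature form a wqo under \emph{embedding}. Here $s\emb f(t_1,\dots,t_k)$ if $s\emb t_i$ for some $i$, or if $s=f(s_1,\dots,s_k)$ and $s_i\emb t_i$ for all $i$.
\end{enumerate}

\section{The Theory of the Hammer}\label{sec:theory}

For bounds, one partitions $\Real$ into intervals on which every constraint is constant~\cite{hammer}. No such partition exists for $x+y\le z$. We ask for less. If a constraint holds \emph{somewhere} in a product of intervals, then it should hold for \emph{all} test points from these intervals that are in the right order. The test points are then a worst case for the clause set. We show that a finite partition with arbitrarily many such test points exists for every value of the parameters. We then show that finitely many partitions suffice for all values together.

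We fix a finite set $\Gamma$ of basic constraints. Moreover, $\mathcal M$ is a model of the theory of $\mathcal R$ with domain $M$, and $\bar a$ gives values in $M$ to the parameters. Models other than $\mathcal R$ are needed only for Theorem~\ref{thm:elim}. An \emph{interval} is a nonempty convex subset of $M$. A \emph{color} is a set of unary constraints from $\Gamma$, and the color of a point consists of those that it satisfies.

\subsubsection*{Test Points and the Hammered Clause Set:}

\begin{definition}[Scheme]\label{def:scheme}
A \emph{scheme} $\alpha$ consists of a number $r\ge1$, a nonempty set $\col(q)$ of colors for each \emph{index} $q\in[r]$, and a relation $R^\alpha$ on $[r]$ of the same arity as $R$ for each cap or growth constraint $R\in\Gamma$. An index $q$ is \emph{wide} if $(q,q)\in{<^\alpha}$. We require that (i)~$(q,q')\in{<^\alpha}$ whenever $q<q'$, (ii)~$(q_1,\dots,q_k,q)\in G^\alpha$ implies $q_i\le q$ for every growth constraint $G$, and (iii)~$|\col(q)|=1$ unless $q$ is wide.
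\end{definition}

A partition of $M$ into intervals $I_1<\dots<I_r$ \emph{induces} a scheme at $\bar a$. In it, $\col(q)$ is the set of colors occurring in $I_q$, and $(q_1,\dots,q_k)\in R^\alpha$ if some tuple in $I_{q_1}\times\dots\times I_{q_k}$ satisfies $R$. An index is then wide exactly if its interval has more than one point.

For a scheme $\alpha$ and $n\ge1$, the set of \emph{test points} is
\[
B_n=\{(q,l,c)\mid q\in[r],\ c\in\col(q),\ l\in[n],\text{ and $l=1$ unless $q$ is wide}\}.
\]
It is ordered lexicographically, for some fixed order of the colors. The test point $(q,l,c)$ has index $q$ and color $c$. We interpret $\Gamma$ on $B_n$ as follows.
\begin{itemize}
\item $A(b)$ holds if $A$ belongs to the color of $b$.
\item $D(\bar b)$ holds if the tuple of indices is in $D^\alpha$.
\item $G(\bar b,b)$ holds if the tuple of indices is in $G^\alpha$ and all $b_i<b$.
\end{itemize}
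A \emph{model over $B_n$} of a clause set interprets the free predicates on $B_n$ so that all clauses hold under this interpretation of $\Gamma$.

Two tuples of equal length are \emph{similar} if corresponding entries have the same index and color, and the entries of both tuples are ordered in the same way. Given a partition that induces $\alpha$, this notion applies to tuples over $M$ as well. The \emph{normal form} $\bar b^*$ of a tuple replaces its $i$-th smallest distinct entry, of index $q$ and color $c$, by $(q,i,c)$ if $q$ is wide and by $(q,1,c)$ otherwise. The following facts are immediate:
\begin{itemize}
\item every tuple is similar to its normal form, and similar tuples have the same normal form;
\item corresponding subtuples of similar tuples are similar;
\item similar tuples of test points satisfy the same constraints.
\end{itemize}
A model over $B_n$ is \emph{uniform} if its predicates do not distinguish similar tuples.

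Let $N$ be a clause set over $\Gamma$, and let $v\ge1$ bound the arities of its predicates and the number of variables per clause. The $\BS$ clause set $\ham(N,\alpha)$ has the constants $B_v$ and three groups of clauses:
\begin{enumerate}
\item the clauses of $N$, with each constraint $R(\bar x)$ replaced by a premise $T_R(\bar x)$ over a fresh predicate;
\item the facts $T_R(\bar b)$ for all $R(\bar b)$ true in $B_v$, and the facts $\mathrm{Sim}(b_1,b_2,b_1',b_2')$ for all similar pairs $(b_1,b_2)$ and $(b_1',b_2')$;
\item for each predicate $P$ of $N$, the rule
\[
\textstyle P(\bar x)\wedge\bigwedge_{i\le j}\mathrm{Sim}(x_i,x_j,x_i',x_j')\to P(\bar x').
\]
\end{enumerate}
The set $\ham(N,\alpha)$ is Horn if $N$ is. The fresh predicates occur positively only in facts, and similarity is determined by pairs. So by Herbrand's theorem, $\ham(N,\alpha)$ is satisfiable if and only if $N$ has a uniform model over $B_v$.

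\begin{lemma}\label{lem:extrapolate}
Let $\alpha$ be induced at $\bar a$ by a partition of $\Real$. If $\ham(N,\alpha)$ is satisfiable, then so is $N(\bar a)$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ be a uniform model over $B_v$. Define $\mathcal A$ by $\bar d\in P^{\mathcal A}$ if and only if $\bar d^*\in P^{\mathcal B}$. Let $\bar d$ be values for the variables of a clause $\Lambda\parallel C$ that satisfy $\Lambda$. Since $\alpha$ is induced and growth constraints imply $x_i<z$, the tuple $\bar d^*$ satisfies $\Lambda$ in $B_v$. Hence a literal of $C$ is true in $\mathcal B$ at $\bar d^*$. Its argument tuple at $\bar d^*$ is similar to the normal form of its argument tuple at $\bar d$. By uniformity, the literal is true in $\mathcal A$ at $\bar d$.
\end{proof}

\begin{lemma}\label{lem:ramsey}
If $N$ has a model over $B_n$ for every $n$, then $\ham(N,\alpha)$ is satisfiable.
\end{lemma}
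\begin{proof}
Let $\mathcal A$ be a model over $B_n$. For $L=\{l_1<\dots<l_j\}\subseteq[n]$ with $1\le j\le v$, let $e_L:B_j\to B_n$ send $(q,i,c)$ to $(q,l_i,c)$ for wide $q$, and fix all other test points. It preserves indices, colors and order. Label $L$ by the set of atoms $P(\bar b)$ over $B_j$ with $\mathcal A\models P(e_L(\bar b))$. The number of possible labels does not depend on $n$. Apply the finite Ramsey theorem for $j=1,\dots,v$. For large $n$ it yields a set $L_0\subseteq[n]$ of size $v$ in which subsets of equal size have equal labels.

For $\bar b$ over $B_v$ with $j$ distinct entries, let $\mathcal B\models P(\bar b)$ if $\mathcal A\models P(e_L(\bar b^*))$ for one, and hence every, $L\subseteq L_0$ of size $j$. Nullary atoms keep their values. Then $\mathcal B$ is uniform.

Let $\bar b$ satisfy the constraint of a clause, and choose $L$ as above. The tuple $e_L(\bar b^*)$ is similar to $\bar b$, so it satisfies the constraint, and some literal of the clause is true there in $\mathcal A$. Let $\bar d$ be the argument tuple of this literal at $\bar b$. Its argument tuple at $e_L(\bar b^*)$ is $e_{L'}(\bar d^*)$, where $L'$ consists of those $l_i$ for which the $i$-th smallest entry of $\bar b$ occurs in $\bar d$. So the literal is true in $\mathcal B$ at $\bar b$.
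\end{proof}

\subsubsection*{Finding the Interval Partition:}

A \emph{ray} is an upward closed subset of $M$, possibly $\emptyset$ or $M$. Rays are linearly ordered by inclusion. We consider the constant $\top=M$, the operation $\cap$, and one operation on rays for each color $c$, growth constraint $G$ and cap $D$:
\begin{align*}
c(U)&=\{z\mid x\le z\text{ for some $x\in U$ of color $c$}\},\\
G(U_1,\dots,U_k)&=\{z\mid G(\bar x,z)\text{ for some }\bar x\in U_1\times\dots\times U_k\},\\
D(U_1,\dots,U_k)&=\begin{cases}U_1\cap\dots\cap U_k&\text{if $D(\bar x)$ for some }\bar x\in U_1\times\dots\times U_k,\\ \emptyset&\text{otherwise.}\end{cases}
\end{align*}
Each of these operations $f$ is monotone for inclusion and satisfies
\begin{equation}\label{eq:shrink}
f(U_1,\dots,U_k)\subseteq U_i\quad\text{for all }i.
\end{equation}
A \emph{tree} is a ground term over this finite signature. Its value $\val t$ at $\bar a$ is a ray, defined by an arithmetic formula that is computable from $t$. Monotonicity and~\eqref{eq:shrink} give, by induction,
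\begin{equation}\label{eq:emb}
s\emb t\quad\text{implies}\quad\val t\subseteq\val s.
\end{equation}

For a scheme $\alpha$, let $T_1^\alpha,\dots,T_r^\alpha$ be the least sets of trees such that
\begin{itemize}
\item $T^\alpha_q$ contains $\top$ and is closed under $\cap$ and under all $c\in\col(q)$, and
\item $G(t_1,\dots,t_k)\in T^\alpha_q$ whenever $(q_1,\dots,q_k,q)\in G^\alpha$ and $t_i\in T^\alpha_{q_i}$ for all $i$.
\end{itemize}
Let $T^\alpha$ consist of all these trees and of all $D(t_1,\dots,t_k)$ with $(q_1,\dots,q_k)\in D^\alpha$ and $t_i\in T^\alpha_{q_i}$. We say that $\bar a$ \emph{supports} $\alpha$ if $\val t\ne\emptyset$ at $\bar a$ for all $t\in T^\alpha$.

\begin{lemma}\label{lem:sample}
If $\bar a$ supports $\alpha$, then for every $n$ there is a map $h:B_n\to M$ that \emph{preserves} $\Gamma$, i.e., $R(h(\bar b))$ holds at $\bar a$ whenever $R(\bar b)$ holds in $B_n$.
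\end{lemma}
\begin{proof}
We first go through the test points in increasing order. For $b=(q,l,c)$, let $s_b$ be the intersection of $\top$ and all trees $G(t_{b_1},\dots,t_{b_k})$ such that $G(b_1,\dots,b_k,b)$ holds in $B_n$, and let $t_b=c(s_b)$. This is well defined because all $b_i<b$. By induction $t_b\in T^\alpha_q$, so $\val{t_b}\neq\emptyset$.

Each test point $b$ now receives finitely many \emph{ceilings}, all of them in $\val{t_b}$. For each cap $D(\bar b)$ that holds in $B_n$, the tree $D(t_{b_1},\dots,t_{b_k})$ is in $T^\alpha$. So some tuple in $\prod_i\val{t_{b_i}}$ satisfies $D$, and we make its $i$-th entry a ceiling of $b_i$.

Then we go through the test points in decreasing order. At $b=(q,l,c)$, the definition of $c(\val{s_b})$ provides a point $h(b)\in\val{s_b}$ of color $c$ that exceeds no ceiling of $b$. For each $G(\bar b,b)$ that holds in $B_n$, there is $\bar x\in\prod_i\val{t_{b_i}}$ with $G(\bar x,h(b))$, because $h(b)\in\val{s_b}$. We make $x_i$ a ceiling of $b_i$, which has not been treated yet.

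The map $h$ preserves colors. It preserves caps and growth constraints because these remain true when the ceilings are decreased to the values of $h$.
\end{proof}

If $h:B_n\to\Real$ preserves $\Gamma$, then every model of $N(\bar a)$ \emph{pulls back} to a model over $B_n$, in which $P(\bar b)$ has the truth value of $P(h(\bar b))$.

A finite set $F$ of trees \emph{generates} a partition of $M$ into intervals: two points are equivalent if they lie in the same rays $\val t$, $t\in F$. For a scheme $\alpha$, the statement that this partition induces $\alpha$ is expressed by a computable arithmetic formula $\ind_{F,\alpha}(\bar p)$. The next lemma is the core of the construction.

\begin{lemma}\label{lem:partition}
For all $\mathcal M$ and $\bar a$ there are $F$ and $\alpha$ such that $\ind_{F,\alpha}(\bar a)$ holds and $\bar a$ supports $\alpha$.
\end{lemma}
\begin{proof}
Let $\mathcal U$ consist of $\emptyset$ and the values of all trees. By (W3) and~\eqref{eq:emb}, it has no infinite strictly increasing chain. So $(\mathcal U,\supseteq)$ is a well-order, and its finite powers are wqos.

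For $V\in\mathcal U$ and an operation $f$ of arity $k\ge1$, let
\[
E(f,V)=\{\bar U\in\mathcal U^k\mid f(\bar U)\subseteq V\}.
\]
This set has finitely many maximal tuples for componentwise inclusion, and each of its tuples is contained in one of them. The entries of these maximal tuples, for all $f$, are the \emph{children} of $V$. Every child contains $V$. Indeed, by~\eqref{eq:shrink}, an entry $U_i\subsetneq V$ could be replaced by $V$ without leaving $E(f,V)$.

Let $\mathcal F$ be the closure of $\{\emptyset,M\}$ under taking children. Each ray has finitely many children, and those different from it are strictly larger. By K\"onig's lemma $\mathcal F$ is finite, say
\[
M=V_1\supsetneq\dots\supsetneq V_r\supsetneq V_{r+1}=\emptyset.
\]
Let $F$ consist of trees for $V_1,\dots,V_r$. It generates the intervals $I_q=V_q\setminus V_{q+1}$. Let $\alpha$ be the scheme they induce. We claim, for $V\in\mathcal F$ and $\bar U\in\mathcal U^k$:
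\begin{equation}\label{eq:cong}
\text{if $U_i\not\subseteq V_{q_i+1}$ for all $i$ and $f(V_{q_1},\dots,V_{q_k})\not\subseteq V$, then $f(\bar U)\not\subseteq V$.}
\end{equation}
Otherwise $\bar U$ is contained in a maximal tuple $\bar U'$ of $E(f,V)$. Each $U_i'$ lies in $\mathcal F$ and is not contained in $V_{q_i+1}$, so $V_{q_i}\subseteq U_i'$. Then $f(V_{q_1},\dots,V_{q_k})\subseteq f(\bar U')\subseteq V$, a contradiction.

Next we show by induction that $\val t\not\subseteq V_{q+1}$ for all $t\in T_q^\alpha$. This is clear for $\top$. It is clear for $\cap$ because the intersection of two rays is one of them. If $c\in\col(q)$, then $c(V_q)$ contains a point of $I_q$. If $(q_1,\dots,q_k,q)\in G^\alpha$, then $G(V_{q_1},\dots,V_{q_k})$ contains a point of $I_q$. In both cases~\eqref{eq:cong} with $V=V_{q+1}$ gives the induction step.

Finally, let $(q_1,\dots,q_k)\in D^\alpha$ and $t_i\in T^\alpha_{q_i}$. Then $D(V_{q_1},\dots,V_{q_k})\ne\emptyset$, and~\eqref{eq:cong} with $V=\emptyset$ shows $\val{D(\bar t)}\ne\emptyset$. So $\bar a$ supports $\alpha$.
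\end{proof}

\begin{example}
Let $\Gamma$ consist of $x\ge0$, $x<1$, $x<z$ and $G(x,z)=(x<z\wedge x+1\le 2z)$. Every ray $[1-2^{-l},\infty)$ is the value of a tree, so closing the bounds under $G$ produces infinitely many interval borders. Nevertheless the intervals $(-\infty,0)$, $[0,1)$, $[1,\infty)$ suffice. On their test points $G$ coincides with $<$, and $\Gamma$ is preserved by
\[
h(1,l,c)=1-2^{n+1-l},\qquad h(2,l,c)=1-2^{1-l},\qquad h(3,l,c)=l.
\]
\end{example}

\subsubsection*{Hammering $\BS(\MA)$ Clause Sets with a Universal Conjecture:}

The variables of a universal conjecture will become parameters. The partition of Lemma~\ref{lem:partition} depends on their values, and its size need not be bounded. Two more lemmas let us select finitely many schemes.

\begin{lemma}\label{lem:definable}
For every scheme $\alpha$ one can compute an arithmetic formula $\supp_\alpha(\bar p)$ that defines the real tuples supporting $\alpha$.
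\end{lemma}
\begin{proof}
Call a set of rays of $\Real$ a \emph{family} if it contains $\Real$, omits $\emptyset$, and is closed under passing to larger rays. Then $\bar a$ supports $\alpha$ if and only if there are families $\mathcal L_1,\dots,\mathcal L_r$ such that
\begin{itemize}
\item $c(U)\in\mathcal L_q$ for all $c\in\col(q)$ and $U\in\mathcal L_q$,
\item $G(\bar U)\in\mathcal L_q$ for all $(\bar q,q)\in G^\alpha$ and $\bar U\in\prod_i\mathcal L_{q_i}$, and
\item $D(\bar U)\ne\emptyset$ for all $\bar q\in D^\alpha$ and $\bar U\in\prod_i\mathcal L_{q_i}$.
\end{itemize}
Given such families, induction shows $\val t\in\mathcal L_q$ for $t\in T_q^\alpha$, and support follows. Conversely, let $\mathcal L_q$ consist of the rays that contain $\val t$ for some $t\in T^\alpha_q$, and use monotonicity.

A ray of $\Real$ is $\emptyset$, $\Real$, $[s,\infty)$ or $(s,\infty)$. A family with intersection $V$ is $\{U\mid U\supseteq V\}$ or $\{U\mid U\supsetneq V\}$. Indeed, if $x\in U\setminus V$, then some member of the family omits $x$ and is therefore contained in $U$. So each quantifier over rays or families can be replaced by a real quantifier and a finite case distinction.
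\end{proof}

The following lemma is of a kind familiar from the theory of better-quasi-orders. We prove it directly, by Nash-Williams' minimal bad sequence argument~\cite{nashwilliams}.

\begin{lemma}\label{lem:wqo}
In every infinite sequence $\alpha_1,\alpha_2,\dots$ of schemes there are $i<j$ such that every tuple supporting $\alpha_j$ supports $\alpha_i$.
\end{lemma}
\begin{proof}
Write $(\alpha,q)\sqsubseteq(\beta,q')$ if every tree of $T^\alpha_q$ embeds into a tree of $T^\beta_{q'}$. For $q<q'$ we have $(\alpha,q)\sqsubseteq(\alpha,q')$, by Definition~\ref{def:scheme}(i) and $t\emb{<}(t)$. We first show that $\sqsubseteq$ is a wqo.

Suppose not. Choose a bad sequence $(\beta_n,q_n)_{n\ge1}$ in which each $q_n$ is least among all bad sequences with the same first $n-1$ members. Let $X=\{(\beta_n,q)\mid n\ge1,\ q<q_n\}$. Then $X$ is a wqo. Otherwise it contains a bad sequence $x_i=(\beta_{n_i},q_i')$ with $q_i'<q_{n_i}$. After dropping finitely many members, $n_1\le n_i$ for all $i$. Since $x_i\sqsubseteq(\beta_{n_i},q_{n_i})$, the sequence
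\[
(\beta_1,q_1),\dots,(\beta_{n_1-1},q_{n_1-1}),x_1,x_2,\dots
\]
is bad, which contradicts the choice of $q_{n_1}$.

Add to $X$ an element $*$ that is comparable only to itself. Each tuple $(q_1',\dots,q_k',q_n)\in G^{\beta_n}$ gives a \emph{rule} $(G,e_1,\dots,e_k)$ of $n$, where $e_i=(\beta_n,q_i')$ if $q_i'<q_n$ and $e_i=*$ if $q_i'=q_n$. By Definition~\ref{def:scheme}(ii) there is no other case. Compare rules with the same $G$ componentwise. By (W1) and (W2) there are $n<n'$ such that the color sets of $(\beta_n,q_n)$ and $(\beta_{n'},q_{n'})$ are equal and the rules of $n'$ dominate those of $n$.

By induction, every $t\in T^{\beta_n}_{q_n}$ embeds into a tree of $T^{\beta_{n'}}_{q_{n'}}$. The cases of $\top$, $\cap$ and colors are immediate. Let $t=G(\bar t)$ be formed by the rule $(G,\bar e)$, and let $(G,\bar e')$ be a rule of $n'$ above it. Each $t_i$ embeds into a tree $t_i'$ from the set named by $e_i'$. This holds by the induction hypothesis if $e_i=*$, and by $e_i\sqsubseteq e_i'$ otherwise. So $t\emb G(\bar t')\in T^{\beta_{n'}}_{q_{n'}}$. This contradicts badness, and $\sqsubseteq$ is a wqo.

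Now describe a scheme $\alpha$ by the finite set of all pairs $(\alpha,q)$ and all tuples $(D,(\alpha,q_1),\dots,(\alpha,q_k))$ with $\bar q\in D^\alpha$. By (W1) and (W2), the description of some $\alpha_j$ dominates that of an earlier $\alpha_i$. Then every tree of $T^{\alpha_i}$ embeds into a tree of $T^{\alpha_j}$, and~\eqref{eq:emb} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:basis}
From $\Gamma$ one can compute schemes $\alpha_1,\dots,\alpha_s$ such that for every clause set $N$ over $\Gamma$ the following holds: $N(\bar a)$ is satisfiable for some real $\bar a$ if and only if $\ham(N,\alpha_i)$ is satisfiable for some $i$.
\end{lemma}
\begin{proof}
We build the list in the manner of Valk and Jantzen~\cite{valk}, starting from the empty list. While $\exists\bar p.\bigwedge_i\neg\supp_{\alpha_i}$ is true, search for a pair $F,\alpha$ such that
\[
\textstyle\exists\bar p.\,\bigl(\ind_{F,\alpha}\wedge\supp_\alpha\wedge\bigwedge_i\neg\supp_{\alpha_i}\bigr)
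\]
is true, and append $\alpha$. All tests are decidable. Each search succeeds by Lemma~\ref{lem:partition}, and the loop ends by Lemma~\ref{lem:wqo}.

Every $\alpha_i$ is induced at some real $\bar a$. If $\ham(N,\alpha_i)$ is satisfiable, then so is $N(\bar a)$, by Lemma~\ref{lem:extrapolate}. Conversely, let $N(\bar a)$ be satisfiable. Since the loop has ended, $\bar a$ supports some $\alpha_i$. By Lemma~\ref{lem:sample}, a model of $N(\bar a)$ pulls back to every $B_n$ of this scheme. By Lemma~\ref{lem:ramsey}, $\ham(N,\alpha_i)$ is satisfiable.
\end{proof}

\begin{theorem}[Hammer]\label{thm:hammer}
Fix an arithmetic on $\Real$ with a decidable first-order theory. From a $\BS(\MA)$ clause set $N$ and a universal conjecture $\forall\bar y.\phi$ one can compute an arithmetic-free $\BS$ clause set $N_D$ such that
\[
N\models\forall\bar y.\phi\quad\text{if and only if}\quad N_D\text{ is unsatisfiable.}
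\]
If $N$ is Horn, then so is $N_D$. The test points of $N_D$ depend only on the basic constraints of $N$, the arithmetic formulas in $\phi$, the length of $\bar y$, and a bound on the arities and on the number of variables per clause.
\end{theorem}
\begin{proof}
Take new parameters $\bar p'$ for $\bar y$, and put $\neg\phi$ into disjunctive normal form, treating its arithmetic formulas as atoms. For the $j$-th disjunct, let $N_j$ extend $N$ by
\begin{itemize}
\item $x_1=p'_{i_1}\wedge\dots\wedge x_k=p'_{i_k}\parallel L(\bar x)$ for each free literal $L(y_{i_1},\dots,y_{i_k})$ of the disjunct, and
\item $\neg\psi(\bar p')\parallel\bot$ for each arithmetic conjunct $\psi(\bar y)$ of the disjunct.
\end{itemize}
All new constraints are unary, where $\neg\psi(\bar p')$ is given a dummy variable. All new clauses are Horn. The conjecture fails if and only if some $N_j$ is satisfiable for some values of $\bar p,\bar p'$.

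Let $\Gamma$ consist of $x<z$, the basic constraints of $N$, all $x=p_i'$, and the arithmetic formulas of $\phi$ at $\bar p'$ together with their negations. Take the schemes $\alpha_i$ of Lemma~\ref{lem:basis}, and list the sets $\ham(N_j,\alpha_i)$ as $H_1,\dots,H_u$, with predicates renamed apart. The conjecture fails if and only if some $H_k$ is satisfiable.

To obtain $N_D$, add a fresh nullary atom $\Goal_k$ to each clause of $H_k$ that has no positive literal. Take the union over $k$ and add $\neg\Goal_1\vee\dots\vee\neg\Goal_u$. This preserves the Horn property. A model of $N_D$ falsifies some $\Goal_k$ and hence satisfies $H_k$. A model of $H_k$ extends to a model of $N_D$ if $\Goal_k$ is made false and all remaining predicates are made true everywhere.
\end{proof}

Instantiating $N_D$ over its constants yields a ground problem, as with the grounding hammer of~\cite{hammer}. Unsatisfiability of $N$ is the case $\phi=\bot$.

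\subsubsection*{Parameters and Positive Conjectures:}

Theorem~\ref{thm:hammer} tells whether a counterexample exists. We can also describe all of them.

\begin{theorem}[Elimination]\label{thm:elim}
Fix an arithmetic on $\Real$ with a decidable first-order theory. From a $\BS(\MA)$ clause set $N$ one can compute an arithmetic formula $\sigma(\bar p)$ such that, for all real $\bar a$, $N(\bar a)$ is satisfiable if and only if $\sigma(\bar a)$ holds.
\end{theorem}
\begin{proof}
Let $N$ be over $\Gamma$. For a scheme $\alpha$, let the arithmetic formula $\hom_{\alpha,n}(\bar p)$ state that a map on $B_n$ preserving $\Gamma$ exists. Call $\ind_{F,\alpha}$ \emph{accepting} if $\ham(N,\alpha)$ is satisfiable. Call $\hom_{\alpha,n}$ \emph{rejecting} if $N$ has no model over $B_n$. Both properties are decidable. If an accepting formula holds at a real $\bar a$, then $N(\bar a)$ is satisfiable, by Lemma~\ref{lem:extrapolate}. If a rejecting formula holds, then $N(\bar a)$ is unsatisfiable, since a model would pull back to $B_n$.

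Let $\mathcal M$ be any model of the theory of $\mathcal R$, and let $\bar a$ be any tuple in it. Take $F$ and $\alpha$ from Lemma~\ref{lem:partition}. If $\ind_{F,\alpha}$ is not accepting, then $\hom_{\alpha,n}$ is rejecting for some $n$, by Lemma~\ref{lem:ramsey}. This formula holds at $\bar a$, by Lemma~\ref{lem:sample}. So every tuple in every model satisfies an accepting or a rejecting formula.

By compactness, some finite disjunction of accepting and rejecting formulas holds for all $\bar p$ in $\mathcal R$. We find one by enumeration, using the decision procedure for $\mathcal R$. Let $\sigma$ be the disjunction of its accepting members.
\end{proof}

Applied to the sets $N_j$ from the proof of Theorem~\ref{thm:hammer}, this defines the set of all counterexamples to a universal conjecture. For Horn clauses it also allows quantifier alternation.

\begin{corollary}\label{cor:positive}
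Let $N$ be an $\HBS(\MA)$ clause set. One can compute arithmetic formulas that define the least model of $N(\bar a)$ whenever $N(\bar a)$ is satisfiable. Moreover, $N\models\Phi$ is decidable for first-order sentences $\Phi$ in which free predicates occur only positively.
\end{corollary}
\begin{proof}
A satisfiable Horn clause set has a least model, which contains $P(\bar b)$ if and only if adding $\neg P(\bar b)$ makes the set unsatisfiable. So $P$ is defined by the negation of the formula that Theorem~\ref{thm:elim} yields for $N\cup\{\bar x=\bar p'\parallel\neg P(\bar x)\}$, with $\bar p'$ read as variables. A positive sentence holds in all models if and only if it holds in the least one. Substituting the definitions into $\Phi$ gives an arithmetic formula $\Phi'$, and it remains to decide $\forall\bar p.(\sigma\to\Phi')$.
\end{proof}

\section{Two Supervisor Examples}\label{sec:super}

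The following examples are modeled on the application areas of~\cite{hammer}. They illustrate the input language and are small enough to be solved by hand.

\myparagraph{Lane Assistant:}
A car at position $x\ge0$ with speed $0<s\le70$, reaction time $\tau>0$ and deceleration $b>0$ can stop by position $z$ if
\[
x+\tau s+s^2/(2b)\le z.
\]
We treat $\tau$ and $b$ as parameters and store the speed as $w=s-70$, so that $w\le0\le x<z$. The inequality together with its guards is then a monotone constraint $\mathit{stop}(x,w,z)$ of polynomial arithmetic. It can be used in a rule such as $\mathit{stop}(x,w,z)\parallel\mathrm{Car}(x,w)\to\mathrm{Clear}(x,z)$. Consider the conjecture that every car within the given ranges is cleared for all $z\ge x+2s$. For positive $\tau$ and $b$, it follows from this rule exactly if $\tau+35/b\le2$. Theorem~\ref{thm:elim} still computes such a condition after recursive or disjunctive $\BS(\MA)$ rules are added.

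\myparagraph{ECU:}
Two drivers $A$ and $B$ share an injection window $[0,p]$, and neither may be active at two instants one time unit or more apart:
\[
\begin{array}{c}
0\le x\le p\parallel A(x)\vee B(x),\\[2pt]
x+1\le z\parallel\neg A(x)\vee\neg A(z),\qquad x+1\le z\parallel\neg B(x)\vee\neg B(z).
\end{array}
\]
The formula of Theorem~\ref{thm:elim} is equivalent to $p<2$. In that case $A=[0,1)$ and $B=[1,2)$ form a model. Otherwise the instances at $0,1,2$ are contradictory.

\section{Limits of the Hammer}\label{sec:limits}

\myparagraph{Complexity:}
Our termination arguments give no time bound, and an elementary one does not exist. The proof uses the operation $(x+y+1)/2$ that generates Erickson's fusible numbers; see~\cite{fusible}.

\begin{theorem}\label{thm:tower}
Satisfiability of parameter-free $\HBS(\MA)$ clause sets over $\LRA$ is not decidable in elementary time. Hence no satisfiability-preserving translation of these sets to $\BS$ runs in elementary time.
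\end{theorem}
\begin{proof}
Let $K_0=1$ and $K_{i+1}=K_i2^{K_i}$, so that $K_{i+1}=2^{K_0+\dots+K_i}$. We give $O(n^2)$ Horn clauses in whose least model $S_i$ is the successor relation of the grid $\{2i+j/K_i\mid0\le j\le K_i\}$, for all $i\le n$. We start with the fact $S_0(0,1)$.

Suppose $S_0,\dots,S_i$ are defined. Put $c=2i$, $\delta=1/K_i$ and $\epsilon=1/K_{i+1}$. With fresh predicates, add
\begin{align*}
x\ge c+1&\parallel\Half(c,x),\\
x+w'+1\le2z\wedge x,w'<z&\parallel S_i(w,w')\wedge\Half(w,x)\to\Half(w',z).
\end{align*}
By induction on $j$, $\Half(c+j\delta,x)$ holds if and only if $x\ge c+1+(j-1+2^{-j})\delta$. For $j=K_i$ this bound is $c+2-\delta+\epsilon<c+2$. Next add
\begin{multline*}
x\ge c+2\ \wedge\ x+y+u\le z+2c+2\ \wedge\ x,y,u<z\\
\parallel\ \Half(c+1,y)\wedge S_i(c,u)\to\Far(0,x,z).
\end{multline*}
Here $u=c+\delta$. So $\Far(0,x,z)$ holds if and only if $x\ge c+2$ and $x+\epsilon\le z$. Both constraints on several variables are growth constraints, up to the unary guard.

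The earlier grids now serve as a counter for doubling. Add
\begin{align*}
S_l(w,w')\wedge\Far(w,x,y)\wedge\Far(w,y,z)&\to\Far(w',x,z)&&(l\le i),\\
\Far(2l+1,x,z)&\to\Far(2l+2,x,z)&&(l<i).
\end{align*}
For a grid point $w=2l+j/K_l$, let $d(w)=2^{K_0+\dots+K_{l-1}+j}\epsilon$. Then $\Far(w,x,z)$ holds if and only if $x\ge c+2$ and $x+d(w)\le z$. In particular $d(c+1)=1$. Finally add the fact $\Cell(c+1,c+2,c+3)$, the two clauses
\begin{multline*}
S_l(w,w')\wedge\Cell(w',x,z)\wedge\Far(w,x,y)\wedge\Far(w,y,z)\\
\to\Cell(w,x,y)\wedge\Cell(w,y,z)
\end{multline*}
for each $l\le i$, the clause $\Cell(2l+2,x,z)\to\Cell(2l+1,x,z)$ for each $l<i$, and $\Cell(0,x,z)\to S_{i+1}(x,z)$. If $z-x=d(w')=2d(w)$, the two $\Far$ premises force $y$ to be the midpoint. By downward induction on $w$, $\Cell(w,\cdot,\cdot)$ is the successor relation of the grid with step $d(w)$ on $[c+2,c+3]$. Since $d(0)=\epsilon$, the relation $S_{i+1}$ is as required.

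Given a successor relation with a known first element, the standard Datalog simulation~\cite{dantsin} describes the first $K_n$ steps of a deterministic Turing machine. It uses the grid for time and tape positions, and it derives $\bot$ on acceptance. The number $K_n$ is at least a tower of twos of height $n$. So every language decidable in elementary time reduces to unsatisfiability in polynomial time. The time hierarchy theorem gives the first claim. The second follows because $\BS$ satisfiability is elementary.
\end{proof}

\myparagraph{Which Linear Inequalities Can Be Added:}
From now on $\triangleleft\in\{<,\le\}$, and bounds may have rational constants. The inequality $x\le z+1$ satisfies all conditions on a growth constraint except $x<z$. We show that this inequality alone is fatal. The reduction adapts the use of word problems for homomorphisms from grids in~\cite{gao,chandgotia}.

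\begin{lemma}\label{lem:undec}
Let $\lambda>0$ and $d$ be rational, with $\lambda\ne1$ or $d>0$. Then $N\models\forall y.Q(y)$ is undecidable for parameter-free, not necessarily Horn, clause sets $N$ whose only arithmetic atoms are bounds and instances of $x\triangleleft\lambda z+d$.
\end{lemma}
\begin{proof}
Let $J=\{z\mid\lambda z+d>z\}$. Put $g(z)=z/d$ if $\lambda=1$. Otherwise put $g(z)=\log_\lambda|z-z_0|$, where $z_0$ is the fixed point of $z\mapsto\lambda z+d$. Then $g:J\to\Real$ is an increasing bijection with $g(\lambda z+d)=g(z)+1$, and integers have rational preimages. We make $Q$ true outside $J$, restrict all other variables to $J$ by bounds, and work in the coordinate $g$. There we have integer bounds. By using the inequality in both directions, we also have a constraint \emph{near} that holds at distances below $1$ and fails at distances above $1$.

By the Novikov--Boone theorem, there is a finite simplicial complex $K$ with a vertex $o$ such that it is undecidable whether a given edge path $o=w_0,w_1,\dots,w_n=o$ is null-homotopic~\cite{rotman}. Take a binary predicate $P_u$ for each vertex $u$, and read $P_u(x,y)$ as saying that $(x,y)$ has label $u$. Let $N$ express:
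\begin{enumerate}
\item Every point has exactly one label.
\item If three points are pairwise near in both coordinates, then their labels span a simplex.
\item The point $(x,0)$ has label $w_i$ for $2i\le x<2i+2$ and $i<n$, and label $o$ for $x\ge2n$. Every point $(0,y)$ has label $o$.
\item $Q(x)\vee P_o(x,y)$, and $Q(y)\vee P_o(x,y)$, and $x\le2n\parallel Q(x)$.
\end{enumerate}
We claim that the conjecture fails if and only if the path is null-homotopic.

Suppose a model falsifies $Q(a)$. Then $a>2n$. Triangulate $[0,a]^2$ using squares of side less than $1$. The labels define a simplicial map to $K$. Its boundary is the given path with repeated vertices, so the path is null-homotopic.

Conversely, let the path be null-homotopic, and pad it with infinitely many copies of $o$. By the edge-path description of the fundamental group, it can be made constant by finitely many steps, each of which inserts or deletes a vertex $u'$ between $u$ and $u''$, where $u,u',u''$ span a simplex. An insertion can be carried out by changing one entry at a time. First move a repetition leftwards from the padding by changes $(s,t,t)\mapsto(s,s,t)$, and then change $(u,u,u'')$ to $(u,u',u'')$. A deletion is the reverse.

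Write the successive sequences as rows, followed by constant rows. This gives an array $(u_{ij})_{i,j\ge0}$ whose row $j=0$ is the padded path. All $u_{0j}$ equal $o$, only finitely many entries differ from $o$, and every $2\times2$ subarray of adjacent entries spans a simplex. Give $(x,y)$ the label $u_{\lfloor x/2\rfloor,\lfloor y/2\rfloor}$, reading negative subscripts as $0$. Let $Q$ be false at a single sufficiently large number. Three pairwise near points take their labels from one $2\times2$ subarray, so this is a model of $N$.
\end{proof}

Let $\Delta$ be a finite set of strict or non-strict linear inequalities with rational coefficients, each with at least two variables. We identify an inequality with its positive multiples. $\BS(\SLR+\Delta)$ comprises the parameter-free clause sets whose constraints are conjunctions of bounds and of members of $\Delta$ applied to variables. A \emph{gap constraint} has the form $x+c\triangleleft z$ with $c\ge0$.

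\begin{theorem}\label{thm:class}
Entailment of universal conjectures by $\BS(\SLR+\Delta)$ clause sets is decidable if the members of $\Delta$ other than gap constraints satisfy one of the following conditions:
\begin{enumerate}
\item[(a)] all have the form $\sum_ia_ix_i\triangleleft c$ with positive $a_i$;
\item[(b)] all have the form $c\triangleleft\sum_ia_ix_i$ with positive $a_i$;
\item[(c)] for some rational $e$, each is $x+y\triangleleft c$ with $c\le e$, or $c\triangleleft x+y$ with $c\ge e$.
\end{enumerate}
Otherwise it is undecidable, already for the conjecture $\forall y.Q(y)$.
\end{theorem}
\begin{proof}
In case (a) all constraints are monotone, and Theorem~\ref{thm:hammer} applies. The change of variables $x\mapsto-x$ turns (b) into (a).

In case (c), shift the origin to $e/2$. Every member of $\Delta$ then has the form $\pm x\pm y\triangleleft c$ with $c\le0$. Write each real uniquely as $u$ with $u<0$ or as $-u$ with $u\le0$. Split the predicates, the clauses and the conjecture according to these signs. The constraints become bounds and inequalities $\pm u\pm u'\triangleleft c$ with $u,u',c\le0$. With two plus signs this is a cap, and with mixed signs it is a gap constraint. With two minus signs it is false or equivalent to $u=0\wedge u'=0$. So Theorem~\ref{thm:hammer} applies again.

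For the converse, suppose that no inequality covered by Lemma~\ref{lem:undec} can be expressed, where auxiliary variables in $\Lambda$ act as existential quantifiers. We show that (a), (b) or (c) holds.

Take a member of $\Delta$ with coefficients of both signs. Fixing all but two of its variables by bounds gives $x\triangleleft\lambda z+d$ with $\lambda>0$. A third variable would let us make $d$ positive. So there are two variables, $\lambda=1$ and $d\le0$, and the member is a gap constraint.

If neither (a) nor (b) holds, then $\Delta$ has members of both of these forms. Take any such pair, and fix all but two variables in each. This gives $a_1x+a_2y\triangleleft c$ and $c'\triangleleft' b_1z+b_2y$. Eliminating $y$ yields
\[
x\ \triangleleft''\ \frac{a_2b_1}{a_1b_2}\,z+\frac{c}{a_1}-\frac{a_2c'}{a_1b_2},
\]
which is strict if one of the two inequalities is. A third variable in either member would let us make the constant positive, so both have two variables. The slope must be $1$, also after exchanging $a_1$ and $a_2$. Hence $a_1=a_2$ and $b_1=b_2$, and we scale all four to $1$. The constant must not be positive, so $c\le c'$. This holds for every pair, which gives (c).
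\end{proof}

In particular, a linear inequality in two or more variables that is neither a cap nor a gap constraint cannot be added to $\BS(\MA)$. Together with the cap $x+y+z\le0$, it violates (a), (b) and (c).

\section{Conclusion}\label{sec:conclusion}

We have extended the test-point reduction and the Datalog hammer of~\cite{hammer} from variable bounds to monotone constraints over any decidable arithmetic on the reals. The hammer accepts all universal conjectures and preserves the Horn property. The satisfying parameter values of a $\BS(\MA)$ clause set and the least models of Horn sets are effectively definable. For finite sets of linear inequalities added to $\BS(\SLR)$, the method covers every case in which universal conjectures over general clause sets are decidable.

We have not implemented the translation, and for plain bounds the hammers of~\cite{hammer,sorted} produce smaller output. Our schemes are found by enumeration. A practical procedure would refine the partition on demand, and it would be useful to know which subfragments need only few intervals. Two theoretical questions remain open here: the exact complexity of $\BS(\MA)$ beyond the bound of Theorem~\ref{thm:tower}, and the analogue of Theorem~\ref{thm:class} for Horn clauses, where the reduction of Lemma~\ref{lem:undec} does not apply.

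\end{document}
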